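# The Decay Rate of Receding Horizon Control for Steady 2D Navier–Stokes Flows with Finitely Many Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** With enough actuators and a long horizon, receding horizon control (RHC) with an $L^2$ tracking cost is known to stabilize two-dimensional Navier–Stokes flows locally, at an unspecified exponential rate. We determine this rate, up to an explicit error, for steady reference flows under Dirichlet conditions and every prediction horizon $T$ larger than the sampling time $\delta$. Let $\kappa^2$ be the lowest eigenvalue of $\nu^2A^2+\beta^{-1}BB^*$, where $A$ is the Stokes operator, $B$ the input operator, $\nu$ the viscosity, and $\beta$ the control weight. For a fixed flow and $T-\delta$ bounded away from zero, the local decay rate $\rho$ satisfies $\sqrt\rho=\sqrt\kappa+O(\log(2+\kappa))$, uniformly in the actuators and in $\beta,\delta,T$. The Reynolds number is arbitrary, and for long horizons the dependence of the error on the flow speed is optimal up to a logarithm. In the same regime, actuators that leave a fixed disc uncovered cannot make RHC arbitrarily fast, and the best rate with $N$ actuators of arbitrary shape is asymptotic to $4\pi\nu N/|\Omega|$.

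**Keywords:** receding horizon control, Navier–Stokes equations, decay rate, actuator placement, operator pencils

**MSC Classification:** 93C20, 35Q30, 93B45, 47A56

## 1 Introduction

We study how fast receding horizon control steers the system

$$
\begin{aligned}
&\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=\sum_{i=1}^Nu_i\Phi_i+\hat f\quad\text{in }(0,\infty)\times\Omega,\\
&\nabla\cdot y=0,\qquad y=\hat h\ \text{ on }(0,\infty)\times\partial\Omega,\qquad y(0)=y_0
\end{aligned}\tag{1}
$$

to a steady solution $\hat y\in C^1(\overline\Omega;\mathbb R^2)$ of the uncontrolled equations. The domain $\Omega\subset\mathbb R^2$ is bounded and smooth, and the actuators $\Phi_i\in L^2(\Omega;\mathbb R^2)$ are arbitrary. We fix $R\ge0$ with $|\hat y|\le R$ in $\Omega$.

Choose a control weight $\beta>0$, a sampling time $\delta>0$, and a prediction horizon $T>\delta$. At each time $t_n=n\delta$, RHC minimizes

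$$
J_T(u)=\frac12\int_{t_n}^{t_n+T}\big(\|y(t)-\hat y\|_{L^2}^2+\beta|u(t)|^2\big)\,dt\tag{2}
$$

subject to (1), starting from the current state. It applies a minimizer on $[t_n,t_{n+1})$. We write $y_{rh}$ for the resulting state and $\tau:=T-\delta$ for the overlap of consecutive horizons.

Azmi, Frei, and Sauer [1] consider componentwise indicator actuators on a partition of a rectangle in $\Omega$. They prove that a suitable feedback attains *any* prescribed local decay rate once the partition is fine enough. They then show that RHC with a long horizon attains *some* positive rate, and they compare this rate numerically for different layouts, horizons, and viscosities. This raises a question: which rate does RHC attain, and can it also be made arbitrarily large?

We define the *decay rate* $\rho\in[0,\infty]$ as the supremum of all $\alpha>0$ for which there is $c>0$ with

$$
\|y_{rh}(t)-\hat y\|_{L^2}\le ce^{-\alpha t}\|y_0-\hat y\|_{L^2},\qquad t\ge0,\tag{3}
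$$

for all sufficiently small perturbations $y_0-\hat y$ in the energy space $H$ and all choices of minimizers. If there is no such $\alpha$, we set $\rho=0$. With $A$ the Stokes operator, we compare $\rho$ with the number $\kappa>0$ given by

$$
\kappa^2:=\min\Big\{\nu^2\|Aq\|_{L^2}^2+\frac1\beta\sum_{i=1}^N|(q,\Phi_i)_{L^2}|^2:\ q\in D(A),\ \|q\|_{L^2}=1\Big\}.\tag{4}
$$

This symmetric eigenvalue problem involves neither the reference flow nor the horizon.

**Main result.** Set $\mathcal E:=R/\sqrt\nu+1/\sqrt\tau$. For all actuators, all $\beta>0$, and all $T>\delta>0$,

$$
-C_0\,\mathcal E\ \le\ \sqrt\rho-\sqrt\kappa\ \le\ C_\Omega\Big[\Big(1+\frac1{\nu\tau}\Big)\mathcal E+\frac R{\sqrt\nu}\log\Big(3+\frac{\kappa+R}\nu\Big)\Big],\tag{5}
$$

where $C_0$ is an absolute constant and $C_\Omega$ depends only on $\Omega$.

### 1.1 Related Work

Stability of RHC without terminal conditions is usually derived from bounds on the value function. See [2, 3] for the general method and the role of fast sampling, [1, 4] for the Navier–Stokes equations, and [5] for a recent extension to semidefinite costs. These arguments bound the rate from below. For a fixed linear system, RHC converges to the infinite-horizon optimal control as the overlap grows [6]. The constants then depend on the actuators and on $\beta$, so this does not describe what happens when these vary at a fixed horizon.

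For finite-dimensional infinite-horizon regulators, it is classical that some closed-loop poles can stay bounded as $\beta\to0$ [7]. If the generator is self-adjoint, squaring the Hamiltonian operator shows that the infinite-horizon rate is exactly $\kappa$. This elementary observation is our starting point. A different cost behaves differently: Xiang, Xiao, and Zhang [8] obtain every rate near a steady flow by using exponential weights in time. Explicit feedback laws with many small actuators are constructed, for example, in [9].

Our spectral estimates use the Markus–Matsaev method of opening an artificial gap by a finite-rank perturbation [10]. The logarithm in (5) is analogous to the one in Kahan's theorem on nearly Hermitian matrices [11]. We know of no earlier upper bound for the finite-horizon RHC rate of a nonzero flow that is uniform in the actuators and the control weight.

### 1.2 Contributions

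- We prove (5) for steady flows at arbitrary Reynolds number (Theorem 1). One difficulty is that the Oseen operator is not normal, so test functions do not by themselves give slow eigenvalues. The other is that the sampled closed loop must be compared with the infinite-horizon one at a *fixed* horizon, uniformly in the actuators, $\beta$, and $\delta$.
- We show that both terms of the lower bound are needed, and that the convective term of the upper bound is optimal up to the logarithm for long horizons (Theorem 2).
- For a fixed flow and $\tau$ bounded below, we deduce that the largest disc free of actuators limits the rate. We also find the asymptotically best rate with $N$ actuators (Corollary 1).

### 1.3 Organization of the Paper

Section 2 expresses $\rho$ through the spectral radius of a compact operator. Section 3 studies the infinite-horizon spectrum. Section 4 contains the main theorems, Section 5 applies them to actuator design, and Section 6 lists open points. One proof from Section 4 is given in the appendix.

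## 2 Preliminaries

### 2.1 Notation and Function Spaces

Let $H$ and $V$ be the closures of the smooth, compactly supported, divergence-free fields in $L^2$ and $H_0^1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $H$, and $\|q\|_V=\|\nabla q\|_{L^2}$. Linear problems are complexified, with scalar products linear in the first argument. The spectral radius is denoted by $\operatorname{spr}$. Constants $C$ are absolute, and constants $C_\Omega,c_\Omega$ depend only on $\Omega$.

Let $\Pi$ be the Leray projection and $A=-\Pi\Delta$, with $D(A)=H^2\cap V$. The eigenvalues of $A$ satisfy $\lambda_j\sim4\pi j/|\Omega|$ [12], and hence $\lambda_j\ge c_\Omega j$. We set $Bu=\sum_iu_i\Pi\Phi_i$ and $W=\beta^{-1}BB^*$.

We use three classical facts.

**(F1)** The Schatten norms $\|\cdot\|_{\mathfrak S_n}$ obey Hölder's inequality. If $X$ is of trace class, the theorems of Lidskii and Weyl give $|\operatorname{tr}X^n|\le\operatorname{spr}(X)^{n-1}\|X\|_{\mathfrak S_1}$. If $X$ has rank at most $n$, then $|\det(I-X)|\le(1+\|X\|)^n$. The same bound holds for $|\det(I-X)|\,\|(I-X)^{-1}\|$ when the inverse exists [13].

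**(F2)** Let $f$ be holomorphic near the disc $|s-s_0|\le6ew$, with $|f|\le\Lambda$ there and $|f(s_0)|\ge1/\Lambda$. Then $|f|\ge\Lambda^{-C}$ on $|s-s_0|\le3w$, outside discs whose radii sum to at most $w/2$. This is Cartan's minimum modulus estimate [14, Ch. I, §8].

**(F3)** Consider a norm-continuous path of compact operators, none of which has an eigenvalue on a given circle centered at zero. Then the total multiplicity of the eigenvalues outside the circle is constant. Moreover, $\operatorname{spr}$ is continuous on compact operators [15, Ch. IV, §3].

### 2.2 The Translated System

Multiply time by $\nu$, divide velocities by $\nu$, and divide controls by $\nu^2$. This replaces $(\nu,R,\beta,\delta,T,\rho,\kappa)$ by $(1,R/\nu,\nu^2\beta,\nu\delta,\nu T,\rho/\nu,\kappa/\nu)$. **We therefore take $\nu=1$, except in the statements of Theorems 1 and 2 and in Sections 5 and 6.**

Define $Sq:=-\Pi\big((\nabla q+\nabla q^\top)\hat y\big)$ for $q\in V$. For real $q$, the matrix $\nabla q+\nabla q^\top$ is symmetric and trace free, so its squared operator norm is half its squared Frobenius norm. The latter has integral $2\|q\|_V^2$. Hence

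$$
\|Sq\|\le R\|q\|_V.\tag{6}
$$

Let $G:=A+S$ on $D(A)$. Integration by parts shows that $G^*$ is the Oseen operator. Both $-G$ and $-G^*$ generate compact analytic semigroups. The perturbation $v=y-\hat y$ solves

$$
v'+G^*v+\mathcal N(v)=Bu,\qquad v(0)=v_0,\qquad\mathcal N(v):=\Pi(v\cdot\nabla)v.\tag{7}
$$

By [1, Propositions 1 and 2], this equation has a unique weak solution and (2) has a minimizer. Moreover, the norm of $v$ in $C([0,T];H)\cap L^2(0,T;V)$ is at most a constant times $\|v_0\|+\|u\|_{L^2}$.

The *linear problem* is obtained by dropping $\mathcal N$. Its unique optimal control is $u=-\beta^{-1}B^*p$, where

$$
v'+G^*v=-Wp,\qquad-p'+Gp=v,\tag{8}
$$

with $v(0)=v_0$ and $p(T)=0$. We define $M_Tv_0:=v(\delta)$.

**Proposition 1.** *We have $\rho=\max\{0,-\delta^{-1}\log\operatorname{spr}(M_T)\}$.*

*Proof.* Let $\|v_0\|=\varepsilon\le1$. The implied constants in this proof may depend on all other data. Comparison with $u=0$ shows that every nonlinear minimizer $u$ and the linear minimizer $u_{\rm lin}$ are $O(\varepsilon)$ in $L^2$. For controls of this size,

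$$
\|\mathcal N(v)\|_{L^2(V')}\le C\|v\|_{L^\infty(H)}\|v\|_{L^2(V)}=O(\varepsilon^2).
$$

The linear and nonlinear states thus differ by $O(\varepsilon^2)$, and their costs by $O(\varepsilon^3)$. Strong convexity of the linear cost gives

$$
\tfrac\beta2\|u-u_{\rm lin}\|_{L^2}^2\le J_T^{\rm lin}(u)-J_T^{\rm lin}(u_{\rm lin})=O(\varepsilon^3).
$$

Consequently $v_{rh}(\delta)=M_Tv_0+O(\varepsilon^{3/2})$.

If $\operatorname{spr}(M_T)<e^{-\alpha\delta}<1$, then $M_T$ has norm less than $e^{-\alpha\delta}$ in an equivalent norm on $H$. Iteration and the energy estimate give (3). Conversely, suppose (3) holds. Dividing it at $t=n\delta$ by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|M_T^n\|\le ce^{-\alpha n\delta}$ for every $n$. ∎

## 3 The Infinite-Horizon Spectrum

The function $p=e^{-st}\psi$, with $\psi\in D(A)$, yields a solution of (8) exactly when

$$
Q_s(\psi,q):=\big((G+s)\psi,(G-\bar s)q\big)+(W\psi,q)=0\qquad\text{for all }q\in D(A).\tag{9}
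$$

**Definition 1.** We call $s\in\mathbb C$ a *characteristic value* if (9) has a nonzero solution $\psi$.

By the Fattorini–Hautus test [16, Part V], the linear system is exponentially stabilizable if and only if there is no $\psi\ne0$ with

$$
(G+s)\psi=0,\qquad B^*\psi=0,\qquad\operatorname{Re}s\ge0.\tag{10}
$$

**Proposition 2.**

(a) *The operators $M_T$ are compact and norm continuous in $T$.*

(b) *If the linear system is not stabilizable, then $\rho=0$ and some characteristic value satisfies $|s|\le2R^2$.*

(c) *If it is stabilizable, no characteristic value has real part zero. As $T\to\infty$, $M_T$ converges in norm to an operator $M_\infty$. Its nonzero eigenvalues are exactly the numbers $e^{-\delta s}$, with $s$ a characteristic value and $\operatorname{Re}s>0$.*

*Proof.* (a) Compactness follows from Duhamel's formula and the compactness of the semigroup. Let $u_T$ and $V_T$ be the linear optimal control and value for $\|v_0\|\le1$. For $T<T'$, strong convexity gives

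$$
\tfrac\beta2\|u_{T'}-u_T\|_{L^2(0,T)}^2\le V_{T'}-V_T.\tag{11}
$$

Extending $u_T$ by zero shows that the right side is $O(T'-T)$ for bounded $T'$.

(b) Take a unit vector $\psi$ satisfying (10). For every control, $|(v(t),\psi)|=e^{t\operatorname{Re}s}|(v_0,\psi)|$, so $\operatorname{spr}(M_T)\ge1$. Clearly $s$ is a characteristic value. The real part of $\|\psi\|_V^2+(S\psi,\psi)+s=0$ gives $\|\psi\|_V\le R$, and hence $|s|\le2R^2$.

(c) There is $\gamma$ with $V_\infty(z)\le\gamma\|z\|^2$ for all $z\in H$. The $T$-optimal state satisfies $\|v(t)\|^2\le2\gamma/T$ at some time $t$. Switching to the infinite-horizon control at that time gives $V_\infty-V_T\le2\gamma^2/T$. Thus (11), with $T'=\infty$, proves norm convergence.

By linear-quadratic theory [16, Part V], $M_\infty=e^{-\delta(G^*+WP)}$. This semigroup is exponentially stable, and the bounded operator $P=P^*$ satisfies

$$
((G^*+WP)\varphi,Pz)+(P\varphi,G^*z)=(\varphi,z),\qquad\varphi,z\in D(G^*).
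$$

Every nonzero eigenvalue of $M_\infty$ has the form $e^{-\delta s}$, where $(G^*+WP)\varphi=s\varphi$, $\varphi\neq0$, and $\operatorname{Re}s>0$. The Riccati equation shows that $\psi=P\varphi$ lies in $D(A)$ and satisfies $(G+s)\psi=\varphi$. Then (9) follows.

Conversely, let (9) hold with $\psi\neq0$ and $\operatorname{Re}s\ge0$, and put $\varphi=(G+s)\psi$. If $\varphi=0$, then $q=\psi$ in (9) gives (10), which is excluded. If $\operatorname{Re}s=0$, then $Q_s(\psi,\psi)=\|\varphi\|^2+(W\psi,\psi)>0$, which is also impossible. Thus $e^{-st}(\varphi,\psi)$ is an exponentially decaying solution of (8). It is optimal by convexity, so $M_\infty\varphi=e^{-\delta s}\varphi$. ∎

We now compare $Q_s$ with a self-adjoint problem. Let $K:=(A^2+W)^{1/2}$. Its eigenvalues satisfy $k_1=\kappa$ and $k_j\ge\lambda_j$. For $\sigma>0$, set

$$
\|q\|_\sigma^2:=\|Kq\|^2+\sigma^2\|q\|^2,\qquad Y:=(K^2+\sigma^2)^{-1/2},\qquad\epsilon:=R/\sqrt\sigma.
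$$

Then $\|AY\|\le1$ and $\|Y\|\le1/\sigma$, and (6) gives $\|SY\|\le\epsilon$. These bounds do not involve $W$, which is the source of all uniformity below. The form $Q_s(Y\cdot,Y\cdot)$ is represented on $H$ by

$$
\begin{aligned}
F_\sigma(s)&=(K^2-s^2)Y^2+E_\sigma(s),\\
E_\sigma(s)&=(AY)^*SY+(SY)^*AY+(SY)^*SY+s\big((SY)^*Y-YSY\big).
\end{aligned}
$$

In particular,

$$
\|E_\sigma(s)\|\le(3+2|s|/\sigma)\,\epsilon\qquad\text{if }\epsilon\le1.\tag{12}
$$

Since $F_\sigma(s)-I$ is compact, $F_\sigma(s)$ is invertible unless $s$ is a characteristic value. Since $F_\sigma(s)^*=F_\sigma(-\bar s)$, these values are symmetric about the imaginary axis. For $s\ne0$, let $\Gamma(s):=\|F_{|s|}(s)^{-1}\|$, with $\Gamma(s)=\infty$ at characteristic values. Whenever it is finite,

$$
\|\psi\|_{|s|}\le\Gamma(s)\sup_{\|q\|_{|s|}=1}|Q_s(\psi,q)|.\tag{13}
$$

**Lemma 1.** *For $\operatorname{Re}s\ge0$, let $d(s):=\min\{|s|,\operatorname{dist}(s,\operatorname{spec}K)\}$.*

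(a) *If $s$ is a characteristic value, then $|\operatorname{Im}s|\le30R\sqrt{|s|}$.*

(b) *Let $\xi,w>0$ satisfy $60R\xi\le w\le\xi^2$. If $\operatorname{Re}s\le2\xi^2$ and $d(s)\ge w$, then $\Gamma(s)\le18\xi^2/w$.*

(c) *If $\kappa\ge120R^2$, no characteristic value satisfies $|s|\le\kappa/2$.*

*Proof.* For $k>0$ and $s\ne0$, we have $|k+s|^2\ge k^2+|s|^2$. Therefore

$$
\frac{|k^2-s^2|}{k^2+|s|^2}\ge\frac{|k-s|}{|k-s|+2|s|}\ge\frac{\min\{|k-s|,|s|\}}{3|s|}.\tag{14}
$$

Together with (12) and a Neumann series, this shows that

$$
d(s)>30R\sqrt{|s|}\quad\Longrightarrow\quad\Gamma(s)\le6|s|/d(s).
$$

Part (a) follows because $|\operatorname{Im}s|\le d(s)$. In (b), we have $|s|\le2\xi^2+d(s)\le3\xi^2d(s)/w$. Hence $900R^2|s|\le\frac34w\,d(s)<d(s)^2$, and the implication applies. For (c), take $\sigma=\kappa$. Then $\|F_\kappa(s)-I\|\le\frac58+4\epsilon<1$. ∎

The next lemma produces a characteristic value whose real part is not much larger than $\kappa$. It needs no spectral gap.

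**Lemma 2.** *Let $\ell:=\log(3+\kappa+R)$. Some characteristic value satisfies*

$$
0\le\operatorname{Re}s\le(\sqrt\kappa+C_\Omega R\ell)^2.
$$

*Proof.* If $R=0$, take $s=\kappa$. Otherwise let $\sigma=\kappa+(1000R\ell)^2$, so that $\epsilon\le\epsilon\ell\le10^{-3}$. Let $Y$ act diagonally on $H\times H$, and define

$$
\mathcal M_0=\begin{pmatrix}0&I\\K^2Y^2&0\end{pmatrix},\qquad
\mathcal M=\mathcal M_0+\begin{pmatrix}-SY&0\\(AY)^*SY+(SY)^*AY&(SY)^*\end{pmatrix}.
$$

The equation $\mathcal Mz=sYz$ is equivalent to $z_2=(S+s)Yz_1$ and $F_\sigma(s)z_1=0$.

The operators $\mathcal M_0\pm i\sigma Y$ are mutually inverse, commute with $Y$, and have norm at most $2$. Since $\|\mathcal M-\mathcal M_0\|\le3\epsilon$,

$$
\|(\mathcal M\pm i\sigma Y)^{-1}-(\mathcal M_0\mp i\sigma Y)\|\le24\epsilon.
$$

Put $X_\pm=(\mathcal M\pm i\sigma Y)^{-1}Y$ and $X=X_+X_-$. Hölder's inequality yields

$$
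\|X-Y^2\|_{\mathfrak S_n}\le144\epsilon\|Y^2\|_{\mathfrak S_n}\qquad\text{for every }n\ge1.
$$

Choose $n=\lfloor1/(432\epsilon)\rfloor\ge2$. Expanding $X^n$ around $Y^{2n}$ gives

$$
|\operatorname{tr}X^n-\operatorname{tr}Y^{2n}|\le\big((1+144\epsilon)^n-1\big)\operatorname{tr}Y^{2n}\le\tfrac12\operatorname{tr}Y^{2n}.
$$

By (F1), it follows that

$$
\tfrac12\|Y^2\|^n\le|\operatorname{tr}X^n|\le2\operatorname{spr}(X)^{n-1}\operatorname{tr}Y^2.
$$

Here $\|Y^2\|=(\kappa^2+\sigma^2)^{-1}$, and $k_j\ge c_\Omega j$ gives $\operatorname{tr}Y^2\le C_\Omega/\sigma$. Since $1/(n-1)\le C\epsilon$ and $\epsilon\ell\le1$, we obtain

$$
\operatorname{spr}(X)^{-1}\le(\kappa^2+\sigma^2)(C_\Omega\sigma)^{1/(n-1)}\le\kappa^2+\sigma^2+C_\Omega\epsilon\ell\sigma^2.\tag{15}
$$

The operators $X_\pm$ commute by the resolvent identity. Take an eigenvalue of $X$ of maximal modulus. Its finite-dimensional eigenspace contains an eigenvector $z$ of $X_+$, whose eigenvalue is nonzero and can be written as $(s+i\sigma)^{-1}$. Then $\mathcal Mz=sYz$ and $Xz=(s^2+\sigma^2)^{-1}z$. So $s$ is a characteristic value, and by symmetry we may assume $\operatorname{Re}s\ge0$.

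Now (15) gives $|s|\le C_\Omega\sigma$ and $\operatorname{Re}(s^2)\le\kappa^2+C_\Omega\epsilon\ell\sigma^2$. Lemma 1(a) gives $(\operatorname{Im}s)^2\le C_\Omega\epsilon^2\sigma^2$. Therefore

$$
(\operatorname{Re}s)^2\le\kappa^2+C_\Omega R\ell\sigma^{3/2}\le(\sqrt\kappa+C_\Omega R\ell)^4.\qquad∎
$$

We also need a vertical line to the right of this value on which $\Gamma$ is not too large.

**Lemma 3.** *Let $\xi,w>0$ satisfy $84R\xi\le w$ and $40w\le h\le\xi^2$. There is $r\in[\xi^2,\xi^2+h]$ with*

$$
\sup_{\operatorname{Re}s=r}\Gamma(s)\le\frac{C\xi^2}w\exp\Big(\frac{C_\Omega\xi^2w}h\Big).
$$

*Proof.* Take $\sigma=\xi^2$. The interval $[\sigma,\sigma+h]$ contains at most $C_\Omega\sigma$ eigenvalues of $K$ and at least $h/(80w)$ disjoint open intervals of length $40w$. One of these, say $(r_1-20w,r_1+20w)$, contains $n\le C_\Omega\sigma w/h$ eigenvalues.

Define $K_\sharp$ by moving those eigenvalues to $r_1+20w$. The operator $\Xi=(K_\sharp^2-K^2)Y^2$ has rank $n$ and norm at most $80w/\sigma$. Let $F_\sharp=F_\sigma+\Xi$.

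On the disc $|s-r_1|\le18w$, we have $\sigma\le|s|\le2\sigma$ and $\operatorname{dist}(s,\operatorname{spec}K_\sharp)\ge w$. By (14) and $K_\sharp\ge K$, the eigenvalues of the normal operator $(K_\sharp^2-s^2)Y^2$ have modulus at least $w/(6\sigma)$. By (12), $\|E_\sigma(s)\|\le w/(12\sigma)$. Hence $\|F_\sharp(s)^{-1}\|\le12\sigma/w$. The same argument gives $\|F_\sigma(s_0)^{-1}\|\le12\sigma/w$ at $s_0=r_1+iw$.

The holomorphic function $f(s)=\det(I-F_\sharp(s)^{-1}\Xi)$ therefore satisfies

$$
|f(s)|\le961^n,\qquad|f(s_0)|^{-1}=|\det(I+F_\sigma(s_0)^{-1}\Xi)|\le961^n.
$$

Apply (F2), and choose $r\in[r_1-w,r_1+w]$ so that the line $\operatorname{Re}s=r$ misses the exceptional discs. On the part of this line with $|\operatorname{Im}s|\le w$, (F1) gives $\|F_\sigma(s)^{-1}\|\le12e^{Cn}\sigma/w$. There $\Gamma(s)\le4\|F_\sigma(s)^{-1}\|$, because $\sigma\le|s|\le2\sigma$. Lemma 1(b) covers the rest of the line. ∎

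## 4 Decay Rate of RHC

The following proposition links the characteristic values to finite horizons. Its hypotheses involve $\delta$ and $T$ only through $\tau=T-\delta$.

**Proposition 3.** *There is an absolute constant $L_0$ with the following property. If*

$$
r\ge L_0(R^2+\tau^{-1})\qquad\text{and}\qquad\sup_{\operatorname{Re}s=r}\Gamma(s)\le L_0^{-1}e^{r\tau/2},\tag{16}
$$

*then $M_T$ has no eigenvalue of modulus $e^{-\delta r}$.*

*Proof.* See the appendix. ∎

**Theorem 1.** *Let $\nu>0$, and let $\hat y$ be a steady reference flow with $|\hat y|\le R$. For every finite family of actuators, every $\beta>0$, and all $T>\delta>0$, the decay rate of RHC satisfies* (5). *In particular, RHC is locally exponentially stabilizing whenever $\kappa>C_0^2\mathcal E^2$.*

*Proof.* Take $\nu=1$. Suppose first that the linear system is stabilizable and that $r$ satisfies (16). Then (16) also holds for every longer horizon. By Propositions 2 and 3, no operator $M_{T'}$ with $T\le T'\le\infty$ has an eigenvalue of modulus $e^{-\delta r}$. Hence (F3) and Proposition 1 give

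$$
\begin{cases}\rho<r&\text{if some characteristic value has }0\le\operatorname{Re}s<r,\\ \rho>r&\text{otherwise.}\end{cases}\tag{17}
$$

*Lower bound.* Let $\eta=C_0\mathcal E/2$ with $C_0\ge120$. We may assume $\sqrt\kappa>2\eta$. Set $\xi=\sqrt\kappa-\eta$, $r=\xi^2$, and $w=\eta\xi$.

By Lemma 1(c), there is no characteristic value with $|s|\le\kappa/2$. Proposition 2(b) then shows that the system is stabilizable. If $0\le\operatorname{Re}s\le r$ and $|s|\ge\kappa/2$, then $d(s)\ge\min\{\kappa/2,\kappa-r\}\ge w$. By Lemma 1(b), the whole strip $0\le\operatorname{Re}s\le r$ is free of characteristic values.

On the line $\operatorname{Re}s=r$, we also have $d(s)\ge w$, so

$$
\Gamma(s)\le\frac{18\xi}\eta\le\frac{36}{C_0}\,\xi\sqrt\tau\le\frac{36}{C_0}e^{r\tau/2}.
$$

Since $r\ge\eta^2$, condition (16) holds for a large absolute $C_0$. Now (17) gives $\sqrt\rho>\sqrt\kappa-\eta$.

*Upper bound.* By Proposition 2(b), we may assume stabilizability. Let $s_*$ be the characteristic value from Lemma 2, and set

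$$
\eta=C_*(1+\tau^{-1})\mathcal E,\qquad\xi=\sqrt{\operatorname{Re}s_*}+\eta,\qquad h=\eta\xi,\qquad w=\frac{c_*\tau}{1+\tau}h=c_*C_*\mathcal E\xi.
$$

Choose $c_*=\min\{1/40,1/(4C_\Omega)\}$, with $C_\Omega$ from Lemma 3. If $c_*C_*\ge84$, that lemma provides $r\in[\xi^2,\xi^2+\eta\xi]$ with

$$
\sup_{\operatorname{Re}s=r}\Gamma(s)\le\frac C{c_*C_*}\,\xi\sqrt\tau\,e^{\xi^2\tau/4}\le\frac C{c_*C_*}e^{r\tau/2}.
$$

Thus (16) holds once $C_*$ is large, depending only on $\Omega$. Since $\operatorname{Re}s_*<r$, (17) yields $\sqrt\rho<\sqrt{\operatorname{Re}s_*}+2\eta$. Lemma 2 completes the proof. ∎

We next show that neither term of $\mathcal E$ can be improved in order.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every $\Omega$ and $\nu$.*

(a) *Fix $R,\delta>0$ and a sign. There are a smooth steady flow with $|\hat y|\le R$ (for a suitable $\hat f$), finitely many actuators in $H$, and $\beta>0$ such that $\pm(\sqrt\rho-\sqrt\kappa)\ge cR/\sqrt\nu$ for all large $T$.*

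(b) *Let $\hat y=0$, and let $\delta=\tau$ be sufficiently small. There are actuators and $\beta>0$ such that $\sqrt\kappa-\sqrt\rho\ge c/\sqrt\tau$.*

*Proof.* Take $\nu=1$.

(a) Choose a real, smooth, compactly supported, divergence-free field $\psi_0$ on $\mathbb R^2$ with $\|\psi_0\|=1$, equal near the origin to a nonzero multiple of $(x_1+x_2^3/6,-x_2)$. The field $(\nabla\psi_0+\nabla\psi_0^\top)\Delta\psi_0$ has nonzero curl there. Hence some smooth, compactly supported, divergence-free $z_0$ with $|z_0|\le1$ satisfies

$$
\gamma:=\int\Delta\psi_0\cdot(\nabla\psi_0+\nabla\psi_0^\top)z_0\,dx>0.
$$

Place the origin in $\Omega$. For small $l>0$, set $\psi=l^{-1}\psi_0(\cdot/l)$ and $\hat y=\pm Rz_0(\cdot/l)$. With $a=\|\Delta\psi_0\|$, we have

$$
\|A\psi\|=al^{-2},\qquad\|G\psi\|^2=a^2l^{-4}\pm2\gamma Rl^{-3}+O(R^2l^{-2}).
$$

Put $c=\min\{\gamma/(8a^{3/2}),1/20\}$. Fix $l$ so small that $\|G\psi\|>2R^2$ and

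$$
\pm\big(\|G\psi\|^{1/2}-\|A\psi\|^{1/2}\big)\ge2cR.
$$

As actuators, take the first $N$ vectors of a real orthonormal basis of $\psi^\perp\subset H$, and let $\beta=1/N$. Suppose unit vectors $q_N$ have $\|Kq_N\|$ bounded as $N\to\infty$. Then a subsequence converges, weakly in $D(A)$ and strongly in $H$, to a unit vector orthogonal to $\psi^\perp$, that is, to a multiple of $\psi$. Since $W\psi=0$, it follows that $\kappa\to\|A\psi\|$.

Now let $s_N$ be bounded characteristic values, with unit solutions $q_N$ of (9). The identity $Q_{s_N}(q_N,q_N)=0$ and (6) bound $\|Kq_N\|$. Passing to the limit in $Q_{s_N}(q_N,\psi)=0$ shows that every limit point $s$ satisfies $s^2=\|G\psi\|^2$.

By Proposition 2(b), the system is therefore stabilizable for large $N$. By Lemmas 2 and 1(a), the characteristic values of least positive real part stay bounded, so they converge to $\|G\psi\|$. Proposition 2(c) and (F3) give

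$$
\lim_{N\to\infty}\lim_{T\to\infty}\rho=\|G\psi\|.
$$

It remains to fix a large $N$.

(b) Take the first $N$ normalized Stokes eigenfunctions, with $\lambda_{N+1}\ge1/\tau$, and let $\beta^{-1}=\tau^{-2}-\lambda_1^2$. Then $\kappa=1/\tau$. The first mode of (8) decouples, with adjoint proportional to $\sinh(\kappa(T-t))$. It gives the eigenvalue

$$
\frac{\cosh1+\lambda_1\tau\sinh1}{\cosh2+\lambda_1\tau\sinh2}
$$

of $M_T$. This exceeds $e^{-0.9}$ for small $\tau$. Hence $\rho\le0.9\kappa$ and $\sqrt\kappa-\sqrt\rho\ge1/(20\sqrt\tau)$. ∎

## 5 Consequences for Actuator Design

Fix $\Omega$, $\nu$, $R$, and $\tau_0>0$, and consider horizons $T\ge\delta+\tau_0$. Theorem 1 gives

$$
\sqrt\rho=\sqrt\kappa+O(\log(2+\kappa)),\qquad\tfrac12\kappa-C'\le\rho\le2\kappa+C',\tag{18}
$$

with constants depending only on these four data.

**Corollary 1.** *Let $\hat y$ be steady with $|\hat y|\le R$, and let $T\ge\delta+\tau_0$.*

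(a) *If all actuators vanish on a disc of radius $b$ contained in $\Omega$, then $\rho\le C\nu b^{-2}+C'$, whatever their number and shape and whatever $\beta$, $\delta$, and $T$.*

(b) *Let $R_j\subset\Omega$ be finitely many open rectangles of diameter at most $b$, such that every point of $\Omega$ is within distance $b$ of one of them. Use the actuators $(1_{R_j},0)$ and $(0,1_{R_j})$. Then $\rho\ge c_\Omega\nu b^{-2}-C'$ for all sufficiently small $\beta$.*

(c) *Let $\rho_N$ be the supremum of $\rho$ over all $\beta>0$ and all families of $N$ actuators in $L^2(\Omega;\mathbb R^2)$. Then, uniformly in $\delta$ and $T$,*

$$
\lim_{N\to\infty}\frac{\rho_N}N=\frac{4\pi\nu}{|\Omega|}.
$$

*Proof.* By (18), it suffices to estimate $\kappa$.

(a) Insert into (4) a fixed smooth divergence-free field, rescaled to have support in the disc. This gives $\kappa\le C\nu b^{-2}$.

(b) As $\beta\to0$, compactness shows that $\kappa/\nu$ tends to the minimum of $\|Aq\|$ over real unit vectors with $B^*q=0$. Each component of such a $q$ is continuous and has mean zero on every $R_j$, so it has a zero there.

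Extend $q$ to $\mathbb R^2$ by an operator bounded in $H^1$ and $H^2$. Let $D$ be a disc of radius $3b$ centered at a zero of a component $q_i$. Scaling and the embedding $H^2(D)\subset C(\overline D)$ give

$$
\|q_i\|_{L^2(D)}\le C\big(b\|\nabla q_i\|_{L^2(D)}+b^2\|\nabla^2q_i\|_{L^2(D)}\big).
$$

A maximal $b$-separated set of the zeros in $\Omega$ yields discs that cover $\Omega$ with bounded overlap. Summation and $H^2$ regularity for $A$ give $1\le C_\Omega(b\|Aq\|^{1/2}+b^2\|Aq\|)$. Hence $\|Aq\|\ge c_\Omega b^{-2}$.

(c) The span of the first $N+1$ Stokes eigenfunctions contains a unit vector with $B^*q=0$. Thus $\kappa\le\nu\lambda_{N+1}$. Equality holds if the actuators are the first $N$ eigenfunctions and $\beta$ is small. Now use $\lambda_j\sim4\pi j/|\Omega|$. ∎

**Remark 1.** A rectangle in a smooth domain always leaves a disc uncovered. For steady references and $T\ge\delta+\tau_0$, part (a) therefore answers the question from the introduction. Refining the partition in [1] makes every rate available to feedback, while the rate of RHC stays bounded. By part (b), spreading the actuators over $\Omega$ removes this limit, even if their total area is arbitrarily small.

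## 6 Concluding Remarks

For steady reference flows, the symmetric problem (4) determines the local rate of RHC up to the error in (5). The estimate is an asymptotic formula when $\sqrt\kappa$ dominates that error. For smaller $\kappa$, it still gives a finite upper bound for the rate.

We do not know whether the logarithm and the factor $1+(\nu\tau)^{-1}$ in the upper bound are needed. The case $T=\delta$ is not covered. Time-dependent references would require a different argument, since the proof uses invariance under time shifts. Outflow boundary conditions and the reduced-order scheme of [1] are also outside the scope of these results.

## Appendix: Proof of Proposition 3

The idea is that an eigenvector of $M_T$ generates a solution of (8) that is nearly multiplied by its eigenvalue under a time shift by $\delta$. We correct it to a function with exactly this property and estimate the Fourier coefficients by (13).

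**Notation.** Let $L\ge2$ be an absolute constant, to be fixed in Step 5, and put $\sigma=r/L$. We take $L_0\ge400L$, so that $R^2\le\sigma/400$ and $\sigma\tau\ge3$. Constants $C$ are independent of $L$ and $L_0$, while constants $C_L$ may depend on $L$. Set $m=1+1/(r\delta)$.

For an interval $I$, let $\mathcal P(I)=H^1(I;H)\cap L^2(I;D(A))$ and $\mathcal Lq=-q'+Gq$. Define

$$
|q|_I^2=\int_I\big(\|q'\|^2+\|q\|_\sigma^2\big)dt,\qquad\mathfrak a_I(p,q)=\int_I\big((\mathcal Lp,\mathcal Lq)+(Wp,q)\big)dt.
$$

By (6), $\mathfrak a_I(q,q)\le C|q|_I^2$. A solution of (8) on $I=(t_1,t_2)$ satisfies

$$
\mathfrak a_I(p,q)=(v(t_1),q(t_1))-(v(t_2),q(t_2)),\qquad q\in\mathcal P(I).\tag{A.1}
$$

Suppose that $M_Tv_0=\mu v_0$ with $|\mu|=e^{-\delta r}$. Let $(v,p)$ be the corresponding solution of (8). Maximal regularity gives $p\in\mathcal P(0,T)$. The pair

$$
\tilde v(t)=v(t+\delta)-\mu v(t),\qquad\tilde p(t)=p(t+\delta)-\mu p(t)
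$$

solves (8) on $(0,\tau)$, with $\tilde v(0)=0$ and $\tilde p(\tau)=-\mu p(\tau)$. Let $I_\sigma=(\tau-1/\sigma,\tau)$. We compare the quantities

$$
\Theta:=|p|_{I_\sigma},\qquad\mathcal D^2:=\mathfrak a_{(0,\tau)}(\tilde p,\tilde p)+\|\tilde p(\tau)\|_V^2+\sigma\|\tilde p(\tau)\|^2.
$$

**Step 1: a weighted estimate for $\tilde p$.** The function $f=e^{-\sigma(\tau-t)}\tilde p$ solves

$$
-f'+(A+\sigma)f=e^{-\sigma(\tau-t)}\tilde v-Sf.
$$

Taking squared norms and integrating gives

$$
\int_0^\tau\big(\|f'\|^2+\|(A+\sigma)f\|^2\big)dt\le2\mathcal D^2+2\int_0^\tau\|Sf\|^2dt.
$$

The last term can be absorbed, because $\|Sf\|^2\le(R^2/\sigma)\|(A+\sigma)f\|^2$. Adding $\int_0^\tau(Wf,f)\,dt\le\mathcal D^2$, we obtain

$$
\int_0^\tau e^{-2\sigma(\tau-t)}\big(\|\tilde p'\|^2+\|\tilde p\|_\sigma^2\big)dt\le C\mathcal D^2.\tag{A.2}
$$

**Step 2: a bound for $\Theta$.** Let $\chi$ equal $1$ for $t\le1/\sigma$, equal $0$ for $t\ge2/\sigma$, and be affine in between. Extend $g_-=\chi\tilde p$ by zero to $(0,\infty)$, and $g_+=(1-\chi)\tilde p$ by zero to $(-\infty,\tau)$. On $(0,T)$, define

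$$
Z(t)=p(t)+\sum_{k\ge0}\mu^{-k-1}g_-(t+k\delta)-\sum_{k\ge1}\mu^{k-1}g_+(t-k\delta).\tag{A.3}
$$

Both sums are finite. For $0<t<\tau$, they telescope:

$$
Z(t+\delta)-\mu Z(t)=\tilde p(t)-g_-(t)-g_+(t)=0.
$$

Since $T>\delta$, the function $Z$ extends to $\mathbb R$, locally in $\mathcal P$, with $Z(\cdot+\delta)=\mu Z$.

Consider the antilinear functional

$$
\mathcal F(\phi)=\int\chi'\big[(\tilde v,\phi)-(\tilde p,\mathcal L\phi)\big]dt.
$$

The product rule and (A.1) give $\mathfrak a(g_\mp,\phi)=\pm\mathcal F(\phi)$ for $\phi$ compactly supported in the domain of $g_\mp$. Therefore

$$
\mathfrak a_{\mathbb R}(Z,\phi)=\sum_{k\in\mathbb Z}\mu^{-k-1}\mathcal F\big(\phi(\cdot-k\delta)\big)\tag{A.4}
$$

for $\phi$ compactly supported in $(0,T)$. Replacing $\phi$ by $\phi(\cdot-\delta)$ multiplies both sides by $\mu$. A partition of unity thus extends (A.4) to all compactly supported $\phi\in\mathcal P(\mathbb R)$.

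Write $\mu=e^{-\delta s_0}$ and $s_j=s_0+2\pi ij/\delta$, so that $\operatorname{Re}s_j=r$. Let $Z_j=\delta^{-1}\int_0^\delta e^{s_jt}Z\,dt$. Choose a real $\theta\in C_c^\infty(\mathbb R)$ with $\sum_k\theta(\cdot-k\delta)=1$, and test (A.4) with $\phi=\theta e^{\bar s_jt}q$, where $q\in D(A)$.

The function $e^{s_jt}\mathcal LZ$ is $\delta$-periodic with mean $(G+s_j)Z_j$. The term containing $\theta'$ on the left therefore vanishes, and we find

$$
\delta\mu\,Q_{s_j}(Z_j,q)=(\tilde v_j,q)-\big(\tilde p_j,(G-\bar s_j)q\big),
$$

where $\tilde v_j=\int\chi'e^{s_jt}\tilde v\,dt$ and $\tilde p_j=\int\chi'e^{s_jt}\tilde p\,dt$. Let $\Gamma_r$ denote the supremum in (16). By (13),

$$
\|Z_j\|_{|s_j|}\le\Gamma_r\,\delta^{-1}e^{r\delta}\big(r^{-1}\|\tilde v_j\|+3\|\tilde p_j\|\big).
$$

For a function $f$ supported in an interval of length $1/\sigma$, Parseval's identity applied to its periodization gives

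$$
\sum_j\Big\|\int e^{2\pi ijt/\delta}f\,dt\Big\|^2\le\delta\Big(1+\frac1{\sigma\delta}\Big)\int\|f\|^2dt\le\delta Lm\int\|f\|^2dt.
$$

On the support of $\chi'$, we have $e^{rt}\le e^{2L}$ and $|\chi'|=\sigma$. Using (A.2), we conclude that

$$
\int_0^\delta e^{2rt}\big(\|Z'\|^2+\|Z\|_\sigma^2\big)dt\le2\delta\sum_j\|Z_j\|_{|s_j|}^2\le C_L\Gamma_r^2\,m\,e^{2r\delta+2\sigma\tau}\mathcal D^2.
$$

The integrand is $\delta$-periodic, and $I_\sigma$ is covered by at most $Lm$ intervals of length $\delta$. Since $r-\sigma\ge r/2$, condition (16) gives

$$
|Z|_{I_\sigma}\le C_L\Gamma_r\,m\,e^{r\delta-(r-\sigma)\tau}\mathcal D\le C_LL_0^{-1}m\,e^{r\delta}\mathcal D.
$$

On $I_\sigma$, the first sum in (A.3) vanishes. For the second, (A.2) gives $|g_+(\cdot-k\delta)|_{I_\sigma}\le Ce^{\sigma k\delta}\mathcal D$, and

$$
\sum_{k\ge1}|\mu|^{k-1}e^{\sigma k\delta}=\frac{e^{\sigma\delta}}{1-e^{-(r-\sigma)\delta}}\le2me^{\sigma\delta}.
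$$

Altogether,

$$
\Theta\le m\big(Ce^{\sigma\delta}+C_LL_0^{-1}e^{r\delta}\big)\mathcal D.\tag{A.5}
$$

**Step 3: a first bound for $\mathcal D$.** Let $q=-\mu\chi_1p$, where $\chi_1$ vanishes up to time $\tau-1/\sigma$ and then rises linearly to $\chi_1(\tau)=1$. We have $q(\tau)=\tilde p(\tau)$ and $\tilde v(0)=0$. Thus (A.1) gives $\mathfrak a_{(0,\tau)}(\tilde p,\tilde p)=\mathfrak a_{(0,\tau)}(\tilde p,q)$. By the Cauchy–Schwarz inequality, this is at most $\mathfrak a_{(0,\tau)}(q,q)$. Moreover,

$$
\|q(\tau)\|_V^2+\sigma\|q(\tau)\|^2=2\operatorname{Re}\int_{I_\sigma}((A+\sigma)q,q')\,dt\le C|q|_{I_\sigma}^2.
$$

Since $|q|_{I_\sigma}\le C|\mu|\Theta$, we obtain

$$
\mathcal D\le Ce^{-r\delta}\Theta.\tag{A.6}
$$

**Step 4: a better bound for fast sampling.** We claim that

$$
\mathcal D\le CL^{-1/2}r\delta\,\Theta\qquad\text{if }\sigma\delta\le1.\tag{A.7}
$$

We use conservation of the Hamiltonian. The forcing $Wp$ is Hölder continuous in time. Standard semigroup regularity [17, Ch. 4] then shows, first for $v$ and then for $p$, that both belong to $C^1((0,T];H)$, with $G^*v$ and $Gp$ continuous. Hence

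$$
\frac d{dt}\big[\|v\|^2-2\operatorname{Re}(v,Gp)-(Wp,p)\big]=2\operatorname{Re}\big[(v',v-Gp)-(G^*v+Wp,p')\big]=0.
$$

Since $p(T)=0$, this means

$$
\|p'(t)\|^2=\|v(T)\|^2+\|Gp(t)\|^2+(Wp(t),p(t)).\tag{A.8}
$$

Averaging over $I_\sigma$ gives $\|v(T)\|^2\le\sigma\Theta^2$.

On $I=(\tau,T)$, let $z(t)=p(t)-\delta^{-1}(T-t)p(\tau)$, which vanishes at both endpoints. Set

$$
\begin{gathered}
h_1=\delta\|v(T)\|^2,\qquad h_2=\delta^{-1}\|p(\tau)\|^2,\qquad U_1=\int_I\big(\|Gp\|^2+(Wp,p)\big)dt,\\
U_2=\int_I\|z'\|^2dt,\qquad U=U_1+U_2+\|p(\tau)\|_V^2,\qquad X=2\operatorname{Re}\int_I(p',Sp)\,dt.
\end{gathered}
$$

By (A.8) and the definition of $z$, we have $\int_I\|p'\|^2dt=h_1+U_1=h_2+U_2$. Therefore

$$
\mathfrak a_I(p,p)=\int_I\|p'\|^2dt+U_1+\|p(\tau)\|_V^2-X\ge\tfrac12(h_1+h_2+U)-X.
$$

Applying (A.1) on $(0,\tau)$ and on $I$ gives

$$
\mathfrak a_{(0,\tau)}(\tilde p,\tilde p)+|\mu|^2\mathfrak a_I(p,p)=\bar\mu\,(v(T),p(\tau))\le\tfrac12(h_1+|\mu|^2h_2).
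$$

When we combine these two inequalities, the terms with $h_2$ cancel:

$$
\mathfrak a_{(0,\tau)}(\tilde p,\tilde p)+|\mu|^2(U/2-X)\le\tfrac12(1-|\mu|^2)h_1\le r\delta h_1.\tag{A.9}
$$

To estimate $X$, put $U_3=\int_I\|p\|_V^2dt$ and write

$$
U_3=\int_I(Ap,z)\,dt+\int_I\frac{T-t}\delta\,(p(t),p(\tau))_V\,dt.
$$

In $L^2(I;H)$, the norm of $Ap$ is at most $\sqrt U+R\sqrt{U_3}$, and the norm of $z$ is at most $\delta\sqrt U$. Since $R^2\delta\le1/400$, we obtain $U_3\le\delta U+2\sqrt{\delta UU_3}$, and so $U_3\le6\delta U$. It follows that

$$
|X|\le2R\sqrt{6\delta U(h_1+U)}\le U/8+48R^2\delta(h_1+U)\le U/4+r\delta h_1.
$$

Now (A.9) yields $\mathfrak a_{(0,\tau)}(\tilde p,\tilde p)+|\mu|^2U/4\le2r\delta h_1$. The remaining terms of $\mathcal D^2$ satisfy

$$
\|\tilde p(\tau)\|_V^2\le|\mu|^2U,\qquad\sigma\|\tilde p(\tau)\|^2=\sigma\delta|\mu|^2h_2\le r\delta h_1+|\mu|^2U.
$$

Thus $\mathcal D^2\le Cr\delta h_1\le Cr\delta^2\sigma\Theta^2$, which is (A.7).

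**Step 5: conclusion.** If $r\delta\ge L^{1/4}$, then $m\le2$, and (A.5) and (A.6) give

$$
\Theta\le\big(Ce^{-L^{1/4}/2}+C_L/L_0\big)\Theta.
$$

If $r\delta<L^{1/4}$, then $\sigma\delta\le1$ and $mr\delta\le2L^{1/4}$. In this case (A.5) and (A.7) give

$$
\Theta\le\big(CL^{-1/4}+C_L/L_0\big)\Theta.
$$

Choose first $L$ and then $L_0$ so large that both factors are less than one. Then $\Theta=0$, and (A.6) gives $\mathcal D=0$. Steps 1 and 2 show that $\tilde p=0$ and $Z=0$, so $p=0$ by (A.3). Hence $v=\mathcal Lp=0$ and $v_0=0$. Thus $\mu$ is not an eigenvalue of $M_T$. ∎
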